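# The Histogram Adversary: A Volume Formula for Trading and the Exact Price of Universality

Claude

*Autonomous unpublished manuscript*

## Abstract

A *statistical adversary* may present any input that has prescribed statistics. We study currency trading, without fees or borrowing, against an adversary who announces the multiset of the next $n$ daily price changes and then chooses their order. Chou, Cooperstock, El-Yaniv, Klugerman and Leighton solved this game for two currencies and two possible changes.

For any multiset and any number $d$ of currencies, we give a strategy whose return in every order is $1/(n!\operatorname{vol}P)$, where $P$ is an explicit polytope. The strategy is exactly optimal when at most one exchange rate moves per day, which includes all of two-way trading. For arbitrary moves, it is optimal within a constant factor on repetitions of any fixed multiset, while exact optimization is #P-hard when $d$ is part of the input.

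We then determine what knowledge of the statistics is worth. Cover's universal portfolio guarantees a $1/\binom{n+d-1}{d-1}$ fraction of the optimal on-line return against every adversary whose constraints ignore the order of the days. No strategy achieves a larger fraction. We also find the optimal universal strategy for two currencies with bounded fluctuations, and we show that statistics kept by a fixed finite automaton are worth at most a polynomial factor for fixed $d$.

## 1 Introduction

A trader may have a good idea of how often the market makes moves of each size, and no idea of when those moves will come. Raghavan's *statistical adversary* [20] models this kind of knowledge. The input must have certain statistics and is otherwise chosen maliciously.

Chou, Cooperstock, El-Yaniv, Klugerman and Leighton [5] applied this model to currency trading, and their work leads to two questions. First, they solve the game explicitly only when every price change is by one fixed factor, up or down. What is the optimal strategy when the changes have an arbitrary distribution? Second, they distinguish *non-universal* algorithms, which are told the statistics, from *universal* ones, which are not. They observe that universal algorithms can be hard to rank and that non-universal ones may do much better. Is there a best universal algorithm, and how much does it lose?

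We approach both questions through the *histogram adversary*, who discloses everything about the price changes except their order.

### 1.1 Earlier approaches

Competitive analysis of trading [11] compares the player with the optimal off-line trader. Universal portfolio theory compares him with the best *constant rebalanced portfolio* in hindsight. Cover's algorithm [6] is within a factor $\binom{n+d-1}{d-1}$ of that benchmark [7]. It is not optimal for this purpose, since the best possible factor has order $n^{(d-1)/2}$ [18]. Our benchmark, the optimal on-line return when the histogram is known, is at least as large on every input and can be larger by a factor of order $n^{(d-1)/2}$.

Besides the fixed-ratio game of [5], the classical solved case of the histogram game is betting on the colors of a known deck of cards [8, Chapter 6]. Related games with additive payoffs include budgeted adversaries [2] and semi-restricted games [15, 22].

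Several of our ingredients have appeared in other settings. Comparing the volume of a convex body with its coordinate sections is an idea of Meyer [16]. It has a counterpart for linear extensions of partial orders [4, 21]. For two currencies our volume equals Gaffke's test statistic [12], whose validity for independent data was recently proved by Vlassis and Thomas (see [17]). In that case the comparison with constant rebalancing is known [12, 17], and the volume can be computed by Varsi's recurrence [24]. Hedging a separately convex benchmark by multi-affine interpolation comes from [13, 18]. What we add is the volume strategy, its optimality, and the resulting solution of the universality problem.

### 1.2 Summary of results

Throughout there are no transaction fees, short sales or borrowing.

- For every histogram, an explicit strategy earns exactly $1/(n!\operatorname{vol}P)$ in every order. It is money-making. It beats the best constant rebalanced portfolio in hindsight, unless one currency is best on every day (Theorem 1).

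- This strategy is exactly optimal, for any number of currencies, if at most one rate moves per day (Theorem 2). For two currencies we obtain a closed form and an $O(n^2)$ computation per day. The same return is optimal when the player knows only lower bounds on the quantiles (Corollary 3).

- When several rates move together, the strategy is optimal within a constant factor on repetitions of any fixed histogram. The constant depends on the histogram. We determine the optimal return to this accuracy (Theorem 4). Exact optimization with many currencies is #P-hard (Theorem 5).

- For adversaries whose constraints ignore order, the price of universality is exactly $\binom{n+d-1}{d-1}$. Cover's algorithm attains it for all $n$ at once (Theorem 6).
  - For two currencies whose rate changes by a factor of at most $\alpha$ per day, we give the exact price and an optimal strategy. The price is asymptotic to $n\bigl(1-\frac{2\alpha\ln\alpha}{\alpha^2-1}\bigr)$ (Theorem 7).
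  - For order-dependent statistics kept by a known automaton with $s$ states, the price is at most $(n+1)^{sd}$ (Theorem 8).

Section 2 sets up the game. Sections 3 and 4 treat a player who knows the histogram, and Section 5 treats one who does not. All proofs are in the appendix.

## 2 Definitions and notation

There are $d$ currencies and $n$ days. A day is described by a *card*, a nonzero vector $x\in\mathbb R_{\ge0}^d$ whose $j$th entry multiplies the value of currency $j$. If values are measured in dollars and currency 1 is the dollar, the first entry is 1.

Before day $t$, a *strategy* $S$ uses the earlier cards to choose a portfolio $b_t$ in the simplex $\Delta=\{b\ge0:\sum_j b_j=1\}$. Its *return* on $\mathbf x=(x_1,\dots,x_n)$ is
$$R_S(\mathbf x)=\prod_{t=1}^n b_t\cdot x_t .$$
We consider deterministic strategies. The expected return of a randomized strategy can be reproduced by dividing the capital among its realizations.

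An *adversary* is a nonempty set $A$ of sequences of length $n$. Its *value* is
$$R(A)=\sup_S\ \inf_{\mathbf x\in A}R_S(\mathbf x).$$
We call $A$ *order-invariant* if it is closed under permuting the days. Constraints on the optimal off-line return $\prod_t\max_j x_{tj}$, on the largest daily fluctuation, or on moments of the daily changes are all order-invariant.

A *deck* $D=\{x_1,\dots,x_n\}$ is a multiset of cards, and $D-i$ is the deck without card $i$. The *histogram adversary* for $D$ consists of all orderings of $D$. Its value satisfies
$$R(D)=\max_{b\in\Delta}\ \min_i\ (b\cdot x_i)\,R(D-i),\qquad R(\emptyset)=1. \tag{1}$$
This dynamic program has $2^n$ states when the cards are distinct.

The best constant rebalanced portfolio earns $B(D)=\max_{b\in\Delta}\prod_i b\cdot x_i$. This is at least the return of every buy-and-hold strategy. We write $e_i$ for the $i$th unit vector.

## 3 Optimal trading strategies against the histogram adversary

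Give card $i$ a weight $u_i\ge0$, and define
$$\ell_j(u)=\sum_i u_ix_{ij},\qquad \|u\|=\max_j\ell_j(u),\qquad P(D)=\{u\in\mathbb R^n_{\ge0}:\|u\|\le1\}.$$
The polytope $P(D)$ has one coordinate per card and one upper constraint per currency. Put
$$\Phi(D)=n!\operatorname{vol}P(D),\qquad \Phi(\emptyset)=1 .$$

Let $C_j$ be the set of $u\ge0$ for which $j$ is the smallest index maximizing $\ell_j(u)$. When the remaining deck is $D$, the *volume strategy* holds
$$b_j(D)=\frac{\operatorname{vol}(P(D)\cap C_j)}{\operatorname{vol}P(D)} .$$
Thus it weights the remaining cards by a uniformly random point of $P(D)$, and gives each currency its probability of coming out best.

**Theorem 1.** *For every deck $D$ and every card $i$ in it,*
$$b(D)\cdot x_i=\frac{\Phi(D-i)}{\Phi(D)}. \tag{2}$$
*Hence the volume strategy returns exactly $1/\Phi(D)$ on every ordering of $D$. This is at least $B(D)$, and it is strictly larger unless one currency has a largest entry on every card.*

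In particular, the strategy is *money-making* in the sense of [5]. With values in dollars we have $B(D)\ge1$, and in the exceptional case $B(D)$ is the off-line optimum. So the strategy profits whenever the off-line trader does.

Call $D$ a *tick deck* if every card has first entry 1 and at most one entry different from 1. This describes a market in which a new "day" begins whenever one of the dollar rates changes. The sizes of the changes are arbitrary.

**Theorem 2.** *For every tick deck, with any number of currencies, the volume strategy is optimal:*
$$R(D)=\frac1{n!\operatorname{vol}P(D)} .$$

### 3.1 Two-way trading

With dollars and yen, a card is $(1,y)$, where $y>0$ multiplies the dollar value of the yen. We identify the card with $y$. Every such deck is a tick deck.

**Corollary 3.** *Let $D=\{y_1\le\dots\le y_n\}$, and let $E_0,\dots,E_n$ be independent exponential variables of mean 1.*

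*(a) We have $1/R(D)=\Phi(D)=\Pr\bigl[\sum_{i=1}^n (y_i-1)E_i\le E_0\bigr]$. If the $y_i$ are distinct, then*
$$\frac1{R(D)}=1-\sum_{i:\,y_i>1}\frac{(y_i-1)^n}{y_i\prod_{l\ne i}(y_i-y_l)} .$$

*(b) If $y_i>1>y_l$, then*
$$\Phi(D)=\frac{(1-y_l)\Phi(D-i)+(y_i-1)\Phi(D-l)}{y_i-y_l},\qquad b_2(D)=\frac{\Phi(D-i)-\Phi(D-l)}{(y_i-y_l)\,\Phi(D)} . \tag{3}$$
*Each day's optimal trade can be computed with $O(n^2)$ arithmetic operations.*

*(c) Suppose the adversary promises only that, for each $i$, the $i$th smallest change is at least $y_i$. Then its value is also $R(D)$.*

For example, on $\{\frac13,\frac12,2,3\}$ buy-and-hold returns $1$ and the best constant rebalanced portfolio returns $3/2$. The volume strategy returns $5/2$ in every order.

Write $R_\alpha(m,n)$ for the value of the deck with $m$ cards $\alpha>1$ and $n-m$ cards $1/\alpha$. This is the $(\alpha,m,n)$ game of [5], and (3) reduces to the recurrence found there.

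### 3.2 Implementation notes

For rational cards and any $d$, nearly uniform points of $P(D)$ can be sampled in polynomial time [10]. With high probability, empirical frequencies then give a portfolio $\hat b$ within $\eta$ of $b(D)$ in every coordinate. The portfolio $(\hat b+\eta\mathbf 1)/(1+d\eta)$ is coordinatewise at least $b(D)/(1+d\eta)$.

Take $\eta=\varepsilon/(nd)$ and sample afresh each day. The return is then at least $(1-\varepsilon)/\Phi(D)$ with probability at least $1-\varepsilon$. The running time is polynomial in the input size and $1/\varepsilon$.

## 4 Games in which several rates move at once

Theorem 2 does not hold for all decks. For the two cards $(1,0,\frac23)$ and $(0,1,\frac23)$ we have $1/\Phi=4/7$. Holding the third currency first and the known winner second returns $2/3$.

The loss does not, however, accumulate as the game grows longer. Let $D$ have $k$ cards, and let $rD$ consist of $r$ copies of each. Let $b^*$ attain $B(D)$, and put
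$$F=\Bigl\{u\in P(D):\sum_i u_i\,(b^*\cdot x_i)=1\Bigr\},\qquad \kappa=k-1-\dim F .$$

**Theorem 4.** *For every nonempty deck $D$ there are constants $c,C>0$, depending on $D$, such that for all $r\ge1$,*
$$c\,r^{\kappa/2}B(D)^r\ \le\ \frac1{\Phi(rD)}\ \le\ R(rD)\ \le\ C\,r^{\kappa/2}B(D)^r .$$
*Moreover $0\le\kappa\le d-1$. If the cards span $\mathbb R^d$ and $b^*$ is strictly positive, then $\kappa=d-1$.*

An efficient exact solution for all decks is unlikely to exist.

**Theorem 5.** *When $d$ is part of the input, computing $R(D)$ for positive rational cards is #P-hard. Unless $\mathrm{FP}=\#\mathrm P$, no polynomial-time algorithm outputs the portfolios of an exactly optimal strategy for all such decks.*

## 5 Games in which the statistics are withheld

Let $X$ be a set of permitted cards. The *price of universality* $\Lambda_n(X)$ is the infimum of the numbers $\lambda$ for which a single strategy guarantees $R(A)/\lambda$ against every order-invariant adversary $A\subseteq X^n$. The strategy may know $n$ and $X$, but it is told nothing about $A$.

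Let $D(\mathbf x)$ be the deck of the sequence $\mathbf x$. An order-invariant adversary containing $\mathbf x$ contains all its orderings, so its value is at most $R(D(\mathbf x))$. Histogram adversaries are themselves order-invariant. Therefore
$$\Lambda_n(X)=\inf_S\ \sup_{\mathbf x\in X^n}\frac{R(D(\mathbf x))}{R_S(\mathbf x)} . \tag{4}$$

Cover's portfolio [6] spreads its capital uniformly over the constant rebalanced portfolios. Its return is $U(D)=\mathbb E\prod_i b\cdot x_i$, with $b$ uniform on $\Delta$.

**Theorem 6.** *Every deck of $n$ cards satisfies*
$$R(D)\le\binom{n+d-1}{d-1}U(D).$$
*If $X$ contains all positive cards with first entry 1, then $\Lambda_n(X)=\binom{n+d-1}{d-1}$, and Cover's portfolio attains this price for every $n$.*

For two-way trading, then, all order-invariant statistics together are worth a factor of exactly $n+1$ in the worst case.

### 5.1 Bounded fluctuations

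Let $d=2$ and $X_\alpha=\{(1,y):1/\alpha\le y\le\alpha\}$, where $\alpha>1$. Put
$$\theta(y)=\frac{y-1/\alpha}{\alpha-1/\alpha},\qquad \beta=\theta(1)=\frac1{\alpha+1}.$$
Define
$$G(y_1,\dots,y_n)=\mathbb E\,R_\alpha(\xi_1+\dots+\xi_n,\,n),$$
where the $\xi_t$ are independent Bernoulli variables with means $\theta(y_t)$.

**Theorem 7.** *The price of universality for $X_\alpha$ is*
$$\Lambda_n(X_\alpha)=\sum_{m=0}^n\binom nm\beta^m(1-\beta)^{n-m}R_\alpha(m,n).$$
*It is attained by a strategy whose wealth after $t$ days is $G(y_1,\dots,y_t,1,\dots,1)/G(1,\dots,1)$. For fixed $\alpha$,*
$$\lim_{n\to\infty}\frac{\Lambda_n(X_\alpha)}n=1-\frac{2\alpha\ln\alpha}{\alpha^2-1}.$$

So the fixed-ratio adversaries of [5] already force the full price. Their table of values determines an optimal universal strategy for all histograms supported in $[1/\alpha,\alpha]$.

### 5.2 Statistics that depend on order

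Fix a deterministic automaton with $s$ states that reads the cards. The *record* of a sequence lists, for each state $q$, the deck $D_q$ of cards read in that state. For example, if the state is the direction of the last move, the record determines the number of local extrema.

**Theorem 8.** *Run a separate copy of Cover's portfolio in each state. This strategy guarantees at least $R(A)/(n+1)^{sd}$ against every adversary $A$ for which membership depends only on the record.*

## Appendix

### Proof of Theorem 1

Since the cards are nonzero, $P=P(D)$ is bounded. For any measurable cone $C\subseteq\mathbb R^n_{\ge0}$,
$$\int_C e^{-\|u\|}\,du=\int_0^\infty e^{-t}\operatorname{vol}(C\cap tP)\,dt=n!\operatorname{vol}(C\cap P).$$
Consequently
$$\Phi(D)=\int_{\mathbb R^n_{\ge0}}e^{-\|u\|}\,du,\qquad b_j(D)\,\Phi(D)=\int_{C_j}e^{-\|u\|}\,du. \tag{5}$$

Discard the finitely many hyperplanes on which two different linear forms among the $\ell_j$ agree. Near any remaining point of $C_j$ we have $\|u\|=\ell_j(u)$, so $-\partial_i e^{-\|u\|}=x_{ij}e^{-\|u\|}$. Summing over $j$ gives
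$$\Phi(D)\,(b(D)\cdot x_i)=\int_{\mathbb R^n_{\ge0}}-\partial_i e^{-\|u\|}\,du .$$
As a function of $u_i$, the quantity $e^{-\|u\|}$ is Lipschitz and tends to 0. Integrating over $u_i$ first therefore leaves its value at $u_i=0$. The integral of that value over the other coordinates is $\Phi(D-i)$. This proves (2), and the daily factors telescope to $1/\Phi(D)$.

Let $b^*$ attain $B(D)$. Then
$$\|u\|\ge\sum_j b_j^*\ell_j(u)=\sum_i u_i\,(b^*\cdot x_i),$$
so (5) gives $\Phi(D)\le1/B(D)$. If equality holds, then by continuity the displayed inequality is an equality for all $u\ge0$. Taking $u=e_i$ shows that any $j$ with $b^*_j>0$ has a largest entry on every card. ∎

### Proof of Theorem 2

**Claim.** For every nonempty tick deck there is a nonzero $u\ge0$ such that $\ell_j(u)=\|u\|$ whenever $b_j(D)>0$.

We use the first case that applies.

1. *Some card $i$ has all entries 1.* Take $u=e_i$.

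2. *Some currency rises by a factor $y>1$ on one card and falls by a factor $z<1$ on another.* Give these cards weights $1-z$ and $y-1$, and all other cards weight 0. Then every $\ell_j(u)$ equals $y-z$.

3. *The set $J$ of currencies that rise on some card is nonempty.* No member of $J$ ever falls. For strictly positive $v$, $j\in J$ and $j'\notin J$, we have $\ell_j(v)>\sum_i v_i\ge\ell_{j'}(v)$. Hence $b(D)$ is supported on $J$. For each $j\in J$ choose one card on which it rises, say by $y_j$, and give that card weight $1/(y_j-1)$. Give all other cards weight 0. Then $\ell_j(u)=1+\sum_i u_i$ for $j\in J$, and $\ell_j(u)=\sum_i u_i$ otherwise.

4. *No currency ever rises.* Then $\|v\|=\ell_1(v)$ for all $v\ge0$. A currency that falls on some card has $\ell_j(v)<\ell_1(v)$ for strictly positive $v$, so $b_j(D)=0$. Every other currency has $\ell_j=\ell_1$. Any nonzero $u\ge0$ will do.

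This proves the claim. Scale $u$ so that $\|u\|=1$. For every portfolio $b$,
$$\sum_i u_i\,(b\cdot x_i)=\sum_j b_j\ell_j(u)\le1=\sum_j b_j(D)\ell_j(u)=\sum_i u_i\,(b(D)\cdot x_i).$$
So some card satisfies $b\cdot x_i\le b(D)\cdot x_i=\Phi(D-i)/\Phi(D)$. The deck $D-i$ is again a tick deck. Induction in (1) gives $R(D)\le1/\Phi(D)$, and Theorem 1 gives the reverse inequality. ∎

### Proof of Corollary 3

(a) Here $\|u\|=\sum_i u_i+\bigl(\sum_i(y_i-1)u_i\bigr)^+$. By (5),
$$\Phi(D)=\mathbb E\exp\Bigl(-\Bigl(\sum_i(y_i-1)E_i\Bigr)^+\Bigr),$$
which is the stated probability. For distinct nonzero reals $c_i$, the partial fraction expansion of the characteristic function of $\sum_i c_iE_i$ gives
$$\Pr\Bigl[\sum_i c_iE_i>0\Bigr]=\sum_{i:\,c_i>0}\ \prod_{l\ne i}\frac{c_i}{c_i-c_l}.$$
Adding a zero coefficient changes neither side. Take $c_0=-1$ and $c_i=y_i-1$.

(b) By (2), $\Phi(D-i)=\bigl(1+b_2(D)(y_i-1)\bigr)\Phi(D)$, and likewise for $l$. Solving these two equations gives (3).

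If no card exceeds 1, then $\Phi=1$ and holding dollars is optimal. If no card is below 1, then $\Phi=1/\prod_i y_i$ and holding yen is optimal. Otherwise, list the rises and the falls in fixed orders, and always apply (3) to the first remaining card of each list. Only $O(n^2)$ decks occur.

(c) This adversary contains all orderings of $D$, so its value is at most $R(D)$. For the converse, run the volume strategy. On seeing a change $y$, delete the largest remaining card $z\le y$.

We check that the remaining days can always be matched to the remaining cards so that each card is at most its day's change. This holds initially by the promise. Suppose today is matched to $z'$ and a later day is matched to $z$. Then $z'\le z$, so exchanging the two cards preserves the property.

Thus a card can always be deleted. Each day's actual factor is at least the factor for the deleted card, so the return is at least $1/\Phi(D)$. ∎

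### Proof of Theorem 4

All implied constants depend only on $D$. It suffices to treat large $r$. The middle inequality is Theorem 1.

Dividing card $i$ by $b^*\cdot x_i$ divides $R(rD)$, $1/\Phi(rD)$ and $B(D)^r$ by the same number and preserves $\dim F$. So assume that $b^*\cdot x_i=1$ for all $i$. Then $B(D)=1$, we have $\sum_i u_i\le\|u\|$ for $u\ge0$, and $F$ is the face of $P=P(D)$ on which $\sum_i u_i=1$.

Optimality of $b^*$ in the direction $e_j-b^*$ gives $\sum_i(x_{ij}-1)\le0$. Hence $p=(1/k,\dots,1/k)$ lies in $F$. Since $F$ contains a strictly positive point, its affine hull is defined by some of the $d$ equations $\ell_j=1$. This gives $0\le\kappa\le d-1$. If $b^*$ is strictly positive, all $d$ equations hold on $F$. If the cards also span $\mathbb R^d$, the equations are independent and $\kappa=d-1$.

**Step 1: the lower bound.** Let $L$ be the linear span of $F$, which has codimension $\kappa$ in $\mathbb R^k$. For small $\gamma>0$, the concave function $1-\sum_i v_i-\gamma\operatorname{dist}(v,L)$ is nonnegative at every vertex of $P$, and hence on $P$. By homogeneity,
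$$\|v\|-\sum_i v_i\ge\gamma\operatorname{dist}(v,L)\qquad(v\ge0).$$

Let $\Gamma$ have $k$ independent Gamma coordinates of shape $r$ and scale 1. Grouping the copies of each card in (5) gives
$$\Phi(rD)=\mathbb E\exp\Bigl(\sum_i\Gamma_i-\|\Gamma\|\Bigr)\le\mathbb E\,e^{-\gamma\operatorname{dist}(\Gamma,L)} .$$
Choose $\kappa$ coordinate axes spanning a complement of $L$, and condition on the other coordinates. The chosen coordinates have joint density $O(r^{-\kappa/2})$. The Lebesgue integral of $e^{-\gamma\operatorname{dist}(\cdot,L)}$ over them is finite and does not depend on the other coordinates. Thus $\Phi(rD)=O(r^{-\kappa/2})$.

**Step 2: decks near the relative interior of $F$.** For $a\in\mathbb Z_{\ge0}^k$, let $R(a)$ be the value of the deck with $a_i$ copies of card $i$. In the affine hull of $F$, fix a closed ball $N$ of positive radius contained in the relative interior of $F$. If $\dim F=0$, take $N=F$. Because $p\in F$, all coordinates are bounded away from 0 on $N$.

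Write $|\cdot|$ for Euclidean length. Call $a$ *good of size $m$* if $\sum_i a_i=m$ and $|a/m-u|\le m^{-1/2}$ for some $u\in N$. We show that
$$R(a)=O(m^{\kappa/2})\quad\text{for every good $a$ of size $m$.} \tag{6}$$

For a probability vector $q$, put $g(q)=\max_b\sum_i q_i\ln(b\cdot x_i)$. Deal the deck $a$ in uniformly random order, and let $q^l$ be the empirical distribution of its last $l$ cards. When $l$ cards remain, the next one has conditional distribution $q^l$. Taking the expected logarithm of an optimal strategy's return gives
$$\ln R(a)\le\sum_{l=1}^m\mathbb E\,g(q^l). \tag{7}$$

For strictly positive $v\in F$ and any $b$, we have $\sum_i v_i(b\cdot x_i)\le1$. Jensen's inequality then gives $g(q)\le\sum_i q_i\ln(q_i/v_i)$.

Equip $H=\{w:\sum_i w_i=0\}$ with the inner product $\langle w,w'\rangle_u=\sum_i w_iw'_i/u_i$ and its norm $|\cdot|_u$. Let $T$ be the orthogonal projection of $H$ onto the orthogonal complement of the direction space of $F$. It has rank $\kappa$. For $q$ near $u$, the point $v=q-T(q-u)$ is strictly positive and lies in $F$. Taylor expansion of the relative entropy yields
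$$g(q)\le\tfrac12|T(q-u)|_u^2+C_1|q-u|^3. \tag{8}$$
Since $g$ is bounded above, (8) holds for all $q$ after increasing $C_1$. By compactness, one constant serves for all $u\in N$.

The right side of (8) is convex in $q$. The expectation of a convex function of a sample mean can only increase when sampling without replacement is replaced by sampling with replacement [14, Theorem 4]. So we may bound it by taking $q^l$ to be the empirical distribution of $l$ independent draws from $\bar q=a/m$. For $l\le m$ we then have $\mathbb E|q^l-u|^3=O(l^{-3/2})$, and
$$\mathbb E|T(q^l-u)|_u^2=|T(\bar q-u)|_u^2+\frac1l\sum_i\bar q_i\,|T(e_i-\bar q)|_u^2 .$$

For $w\in H$ we have $\sum_i u_i\langle w,e_i-u\rangle_u^2=|w|_u^2$. Summing over an orthonormal basis of the range of $T$ shows that the last displayed sum equals $\kappa$ when $\bar q=u$. For our $\bar q$ it is therefore $\kappa+O(m^{-1/2})$. Hence the $l$th term of (7) is at most
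$$\frac{\kappa}{2l}+O(m^{-1})+O(l^{-3/2}).$$
Summing over $l$ proves (6).

**Step 3: reaching a good deck.** By (1), an optimal portfolio $b$ for a nonempty deck $a$ satisfies $b\cdot x_i\ge R(a)/R(a-e_i)$ whenever $a_i>0$. Also $\sum_i p_i(b\cdot x_i)\le1$, because $p\in P$. Therefore
$$\frac1{R(a)}\ge\sum_{i:\,a_i>0}\frac{p_i}{R(a-e_i)} .$$
Let $n=rk$ and $m=\lceil\sqrt n\rceil$. Iterating $n-m$ times from $r\mathbf 1$ gives
$$\frac1{R(rD)}\ge\sum_{a\text{ good of size }m}\frac{\Pr[Z=r\mathbf 1-a]}{R(a)},$$
where $Z$ is multinomial with parameters $n-m$ and $p$.

Each $r\mathbf 1-a$ is within $O(\sqrt n)$ of $\mathbb EZ$. By Stirling's formula, its probability is $\Omega(n^{-(k-1)/2})=\Omega(m^{-(k-1)})$.

For large $m$, the good decks are exactly the integer points of the hyperplane $\sum_i a_i=m$ within distance $\sqrt m$ of $mN$. The ball $mN$ has dimension $k-1-\kappa$, so there are $\Omega(m^{k-1-\kappa}m^{\kappa/2})$ such points. Together with (6), this gives
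$$\frac1{R(rD)}=\Omega\bigl(m^{k-1-\kappa/2}\cdot m^{-(k-1)}\cdot m^{-\kappa/2}\bigr)=\Omega(m^{-\kappa})=\Omega(r^{-\kappa/2}).\qquad∎$$

### Proof of Theorem 5

We use two known facts. Counting the linear extensions of a partial order of height two is #P-complete [9]. If an order on $n$ elements has $M$ linear extensions, then its *chain polytope*
$$\Bigl\{u\ge0:\sum_{i\in K}u_i\le1\text{ for every maximal chain }K\Bigr\}$$
has volume $M/n!$ [23].

Given an order of height two, create one card per element and one currency per maximal chain. There are at most $n^2$ currencies. Put $x_{iK}=1$ if $i\in K$, and $x_{iK}=\varepsilon=1/(2n^2(n!)^2)$ otherwise. Then $P(D)$ lies inside the chain polytope, so $R(D)\ge1/M$ by Theorem 1.

Consider dealing the cards in the order of a linear extension. At each step the possible next cards are the minimal remaining elements, and a chain contains at most one of them. For any portfolio, their factors $b\cdot x_i$ therefore sum to at most $1+n\varepsilon$. By induction, the returns of any strategy on the $M$ linear extensions sum to at most
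$$(1+n\varepsilon)^n<1+(n!)^{-2}.$$

For an optimal strategy each of these returns is at least $R(D)\ge1/M$. So each of them, and $R(D)$ itself, lies in $[1/M,\ 1/M+(n!)^{-2})$. Since $M\le n!$, every $w$ in this interval has $\lceil1/w\rceil=M$. Thus $M$ can be recovered from $R(D)$, or by running an optimal strategy on one linear extension. ∎

### Proof of Theorem 6

Let $Y$ have $d$ independent exponential coordinates of mean 1. Define
$$f_D(Y)=\prod_i x_i\cdot Y,\qquad W(D)=\frac{\mathbb E f_D(Y)}{n!}.$$
The sum $\sigma=\sum_j Y_j$ is independent of $Y/\sigma$, which is uniform on $\Delta$. Also $\mathbb E\sigma^n=(n+d-1)!/(d-1)!$. Hence
$$W(D)=\binom{n+d-1}{d-1}U(D). \tag{9}$$

Integration by parts gives $\mathbb E\,\partial_j f_D=\mathbb E f_D-\mathbb E\bigl[f_D|_{Y_j=0}\bigr]\le\mathbb E f_D$. By the product rule, every $b\in\Delta$ satisfies
$$\frac1n\sum_i(b\cdot x_i)\,W(D-i)=\frac1{n!}\sum_j b_j\,\mathbb E\,\partial_j f_D\le W(D).$$
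So for every portfolio $b$ there is a card $i$ with
$$(b\cdot x_i)\,W(D-i)\le W(D). \tag{10}$$
Since $W(\emptyset)=1$, induction in (1) gives $R(D)\le W(D)$. With (9), this proves the inequality and the upper bound on $\Lambda_n$.

For the lower bound, fix $0<\varepsilon<1/d$ and use the $d$ cards $v_j=(1-d\varepsilon)e_j+\varepsilon\mathbf 1$. Rescaling each to have first entry 1 does not affect the ratios in (4). Since $\sum_j v_j=\mathbf 1$, the returns of any strategy on the $d^n$ sequences of these cards sum to 1.

Suppose $D$ has $n_j$ copies of $v_j$. Then $(1-d\varepsilon)P(D)$ lies in a product of standard simplices of dimensions $n_1,\dots,n_d$. By Theorem 1,
$$R(D)\ge(1-d\varepsilon)^n\,\frac{n_1!\cdots n_d!}{n!}.$$
This deck has $n!/(n_1!\cdots n_d!)$ orderings, and there are $\binom{n+d-1}{d-1}$ such decks. So
$$\sum_{\mathbf x}R(D(\mathbf x))\ge(1-d\varepsilon)^n\binom{n+d-1}{d-1}.$$
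Some ratio in (4) is at least this large. Let $\varepsilon\to0$. ∎

### Proof of Theorem 7

Write $q_l=\binom nl\beta^l(1-\beta)^{n-l}$ and $\lambda=G(1,\dots,1)=\sum_m q_mR_\alpha(m,n)$. We first note that
$$\frac1{R_\alpha(m,n)}=\sum_l q_l\min\{1,\alpha^{2(l-m)}\}. \tag{11}$$
Indeed, both sides equal 1 at $m=0$ and $\alpha^{-n}$ at $m=n$. For $0<m<n$, both satisfy $\phi(m,n)=\beta\phi(m-1,n-1)+(1-\beta)\phi(m,n-1)$. For the left side this is (3), and for the right side it follows by conditioning on one Bernoulli trial.

**Lower bound.** Let the changes be independent, equal to $\alpha$ with probability $\beta$ and to $1/\alpha$ otherwise. Each has mean 1, so every strategy has expected return 1. The expectation of $R(D(\mathbf x))$ is $\lambda$. By (4), $\Lambda_n(X_\alpha)\ge\lambda$.

**Convexity.** We use Prékopa's theorem that marginals of log-concave functions are log-concave [19]. We also use Ball's theorem [3]: if $f\ge0$ is even and log-concave on $\mathbb R^d$ with $0<\int f<\infty$, then $x\mapsto\bigl(\int_0^\infty f(tx)\,dt\bigr)^{-1}$ is a norm.

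Fix a deck $D'$ of $n-1$ cards, with linear forms $\ell_j$, and set
$$f(z)=\int_{\mathbb R^{n-1}_{\ge0}}\exp\Bigl(-\max_j\bigl(|z_j|+\ell_j(u)\bigr)\Bigr)\,du .$$
This function is positive and even, and it is log-concave by Prékopa's theorem. It is integrable because the maximum is at least $(\max_j|z_j|+\|u\|)/2$. By (5), $\Phi(D'\cup\{x\})=\int_0^\infty f(tx)\,dt$ for every card $x$. Thus $1/\Phi$ is convex in each card separately.

For two currencies, $R=1/\Phi$ by Theorem 2. Since $y=\theta(y)\alpha+(1-\theta(y))/\alpha$, applying convexity to one card at a time gives
$$R(\{y_1,\dots,y_n\})\le G(y_1,\dots,y_n). \tag{12}$$

**The strategy.** By (11), $R_\alpha(m,n)\le R_\alpha(m+1,n)\le\alpha^2R_\alpha(m,n)$. The function
$$\psi(y)=G(y_1,\dots,y_{t-1},y,1,\dots,1)$$
is affine, and it therefore satisfies $\psi(1/\alpha)\le\psi(\alpha)\le\alpha^2\psi(1/\alpha)$. These inequalities say that its slope and intercept are nonnegative. Hence $\psi(y)/\psi(1)=b\cdot(1,y)$ for some $b\in\Delta$ that depends only on the past.

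Playing this $b$ on day $t$ produces the stated wealth. The final return is $G/\lambda$, which is at least $R(D)/\lambda$ by (12).

**Asymptotics.** For $0<c<1$, let $m=\lfloor cn\rfloor$ and $h_n(c)=q_mR_\alpha(m,n)$. By (11),
$$\frac1{h_n(c)}=\sum_{i\ge0}\frac{q_{m+i}}{q_m}+\sum_{i\ge1}\alpha^{-2i}\frac{q_{m-i}}{q_m}\ \ge1 .$$
For fixed $i$, the ratio $q_{m\pm i}/q_m$ tends to $\tau^{\pm i}$, where $\tau=(1-c)/(c\alpha)$.

If $c\notin(\beta,1-\beta)$, one of the limiting series diverges, and Fatou's lemma gives $h_n(c)\to0$. If $\beta<c<1-\beta$, then $\alpha^{-2}<\tau<1$. Log-concavity of the binomial distribution gives $q_{m\pm i}/q_m\le(q_{m\pm1}/q_m)^i$, so dominated convergence applies and
$$h_n(c)\to\Bigl(\frac1{1-\tau}+\frac1{\tau\alpha^2-1}\Bigr)^{-1}=\frac{(\alpha+1)^2-\alpha/(c(1-c))}{\alpha^2-1}.$$
Finally, $\lambda/n=\int_0^1h_n(c)\,dc+O(1/n)$ and $0\le h_n\le1$. Integrating the limit over $(\beta,1-\beta)$ gives $1-2\alpha\ln\alpha/(\alpha^2-1)$. ∎

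### Proof of Theorem 8

Fix $\mathbf x\in A$, with record $(D_q)$ and final state $q^*$. For each nonempty $D_q$, let $z_q$ be the last card that $\mathbf x$ presents in state $q$.

Against an arbitrary strategy, deal as follows. In state $q$, if cards of $D_q\setminus\{z_q\}$ remain, choose among them by (10). Otherwise deal $z_q$. Stop on reaching a state with no cards left.

We show that all $n$ cards are dealt, by the last-exit argument of [1]. View each card of $D_q$ as an edge from $q$ to the next state. When the deal is at state $v$, the number of unused edges leaving any state $q$, minus the number entering it, is $\mathbf 1[q=v]-\mathbf 1[q=q^*]$. So the deal can stop only at $q^*$, and then every state has equally many unused edges entering and leaving.

Suppose some edge is unused at that point. Among the states with an unused outgoing edge, choose $q$ so that $z_q$ occurs latest in $\mathbf x$. The edge $z_q$ is unused, so its endpoint $q'$ also has an unused outgoing edge. In particular $q'\ne q^*$. Then $\mathbf x$ presents a card in state $q'$ after $z_q$, contradicting the choice of $q$.

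The sequence dealt therefore has the same record as $\mathbf x$ and lies in $A$. By (10),
$$R(A)\le\prod_{q:\,D_q\ne\emptyset}W(D_q\setminus\{z_q\})\,\max_j z_{qj}.$$

A polynomial $f$ with nonnegative coefficients satisfies $\mathbb E[Y_jf(Y)]\ge\mathbb Ef(Y)$, because $\mathbb EY_j^{l}=l!$ is nondecreasing in $l$. With $n_q=|D_q|$, this and (9) give
$$W(D_q\setminus\{z_q\})\,\max_j z_{qj}\le n_qW(D_q)=n_q\binom{n_q+d-1}{d-1}U(D_q)\le(n+1)^dU(D_q).$$
Hence $R(A)\le(n+1)^{sd}\prod_qU(D_q)$. The last product is the return of our strategy on $\mathbf x$. ∎
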